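\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\law}{\stackrel{\mathrm{law}}{=}}
\newcommand{\tolaw}{\stackrel{\mathrm{law}}{\longrightarrow}}
\numberwithin{equation}{section}

\title{\textbf{A short proof of consistency and asymptotic normality for the
discretely observed fractional Ornstein--Uhlenbeck process of the second kind}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Azmoodeh and Viitasaari proved that the second moment estimator of the drift of
a fractional Ornstein--Uhlenbeck process of the second kind is strongly
consistent and asymptotically normal for every $H\in(\frac12,1)$. We give a
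short proof from classical facts. Consistency follows by enclosing the sample
mean between two ergodic averages, and normality by diagonalizing the covariance
matrix and applying Lyapunov's theorem. No Malliavin calculus, fourth moment
theorem or H\"older estimate is needed, and the hypothesis $N\Delta_N^2\to0$ on
the mesh disappears. We also recover their theorem for unknown $H$, on a larger
set of meshes.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and overview}
Fix $\theta>0$ and $H\in(\frac12,1)$. Let $B$ be a fractional Brownian motion of
Hurst index $H$, and write $a_t=He^{t/H}$ and $\alpha_H=H(2H-1)$. The Langevin
equation $\mathrm{d}X_t=-\theta X_t\ud t+e^{-t}\ud B_{a_t}$ with $X_0=0$ has the
continuous solution
\begin{equation}\label{X}
X_t=e^{-\theta t}\int_0^t e^{(\theta-1)s}\ud B_{a_s},
\end{equation}
the \emph{fractional Ornstein--Uhlenbeck process of the second kind} of Kaarakka
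\& Salminen \cite{KS}. The data are the values of $X$ at the times
$t_i=i\Delta_N$, $0\le i\le N$, where
\begin{equation}\label{mesh}
\Delta_N\to0\qquad\text{and}\qquad T_N:=N\Delta_N\to\infty .
\end{equation}
Azmoodeh \& Viitasaari \cite{AV} estimate $\theta$ by
\begin{equation}\label{est}
\widehat\theta_N=\Psi^{-1}(\widehat\mu_N),\qquad
\widehat\mu_N=\frac1N\sum_{i=1}^N X_{t_i}^2,
\end{equation}
where, with $\mathrm{B}$ denoting the Beta function,
\begin{equation}\label{Psi}
\Psi(\theta)=\frac{(2H-1)H^{2H}}{\theta}\,
\mathrm{B}\big((\theta-1)H+1,\,2H-1\big).
\end{equation}
Their main theorem \cite[Theorem 3.2]{AV} assumes \eqref{mesh} and
$N\Delta_N^2\to0$. It states that $\widehat\theta_N\to\theta$ almost surely and
that $\sqrt{T_N}(\widehat\theta_N-\theta)$ converges in law to
$\mathcal N(0,\sigma^2/\Psi'(\theta)^2)$, where
\begin{equation}\label{sigma}
\begin{split}
\sigma^2=\frac{2\alpha_H^2H^{4H-4}}{\theta^2}\int_{[0,\infty)^3}
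&e^{-\theta x-\theta|y-z|}\,e^{(1-\frac1H)(x+y+z)}\\
&\times\big(1-e^{-\frac yH}\big)^{2H-2}
\big|e^{-\frac xH}-e^{-\frac zH}\big|^{2H-2}\ud x\ud y\ud z .
\end{split}
\end{equation}
We prove the following.

\medskip
\textbf{(i) When $H$ is known}, both conclusions hold under \eqref{mesh} alone,
with the same constants (Theorem \ref{main}).

\medskip
\textbf{(ii) When $H$ is unknown}, they hold for the plug-in estimator of
\cite{AV}, provided that $N\Delta_N^5\to0$ is added for the central limit
theorem (Theorem \ref{main2}). This contains \cite[Theorem 5.1]{AV}, where
$\Delta_N=N^{-\alpha}$ with $\frac12<\alpha<\frac1{4H-2}\wedge1$.

\subsection{History and further motivations}
Hu \& Nualart \cite{HN} studied an estimator of the type \eqref{est} for the
continuously observed process of the first kind. For the process of the second
kind, the limit \eqref{Psi} was found by Azmoodeh \& Morlanes \cite{AM}. The
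proof in \cite{AV} first treats $\frac1T\int_0^TX_t^2\ud t$, by a Malliavin
calculus criterion that leads to an eightfold integral. It then passes to
$\widehat\mu_N$ through moment bounds for random H\"older constants.

Three later papers are the closest to ours. Sottinen \& Viitasaari \cite{SV}
allow general Gaussian noise with stationary increments. They reduce the fourth
moment theorem to a bound on $\sup_t\int_0^T|\E X_tX_s|\ud s$, which is the
continuous counterpart of the row sum bound in Lemma \ref{diag}, and they
discretize as in \cite{AV}. Douissi, Es-Sebaiy, Kerchev \& Nourdin \cite{DEKN}
replace the H\"older constants by a mean square estimate and hypercontractivity,
and need a polynomially small mesh. Es-Sebaiy \& Chen \cite{EC} estimate the
third and fourth cumulants of the discrete sum directly and apply the optimal
fourth moment theorem. Their bounds already give asymptotic normality under
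\eqref{mesh} alone, so that improvement is not ours. All three papers also give
rates of normal approximation, which we do not pursue.

Our proof dispenses with both the analysis on Wiener space and the estimate of
the discretization error. The first is replaced by the diagonalization of a
Gaussian quadratic form. This method is classical, see Grenander \& Szeg\H{o}
\cite{GS}, and it appears in recent work on high frequency data
\cite[Lemma 3.1]{CSZ}, \cite[Lemma 5.3]{Sh}. The second is replaced by a
comparison with local maxima and minima of the path. This is the idea of
Darboux sums, familiar in statistics from Wald's consistency proof \cite{W}. We
have not seen it applied to the present estimator, nor have we seen strong
consistency proved under \eqref{mesh} alone. No result of the papers just
discussed is assumed below.

\subsection{Plan}
Section \ref{aux} lists the classical tools and computes the stationary
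covariance. The main theorem is proved in Section \ref{known}. Sections
\ref{hurst} and \ref{unknown} serve only for (ii). Appendix \ref{app} matches
our constants with \eqref{Psi} and \eqref{sigma}, and contains a covariance
estimate for Section \ref{hurst}.

\section{Auxiliary facts}\label{aux}

\subsection{A brief review of classical tools}
The main theorem uses the following four facts.

\begin{itemize}
\item[(F1)] \emph{Wiener integrals} \cite{PT}. For functions $f$ on $(0,\infty)$
with $\iint|f(r)f(r')||r-r'|^{2H-2}\ud r\ud r'<\infty$, the integrals
$\int f\ud B$ form a centered Gaussian family, linear in $f$, and
\[
\E\Big[\int f_1\ud B\int f_2\ud B\Big]
=\alpha_H\iint f_1(r)f_2(r')|r-r'|^{2H-2}\ud r\ud r'.
\]
For a smooth function on a compact interval, this integral agrees with the
Riemann--Stieltjes integral.

\item[(F2)] \emph{The ergodic theorem}. A continuous centered stationary
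Gaussian process $U$ whose covariance vanishes at infinity is ergodic \cite{M}.
By Birkhoff's theorem, $\frac1T\int_0^TF(U_{t+\cdot})\ud t\to\E F(U)$ almost
surely as $T\to\infty$, for every measurable path functional $F$ with
$\E|F(U)|<\infty$.

\item[(F3)] \emph{Gaussian maxima} \cite{F}. A continuous centered Gaussian
process $U$ satisfies $\E\max_{0\le t\le1}U_t^2<\infty$.

\item[(F4)] \emph{Lyapunov's theorem} \cite{CT}. Consider a triangular array of
centered variables, independent within each row. If the sum of the variances in
a row tends to $s^2>0$ and the sum of the third absolute moments tends to $0$,
then the row sums converge in law to $\mathcal N(0,s^2)$.
\end{itemize}

The next standard lemma turns a sum of Gaussian squares into a sum of
independent variables.

\begin{lma}\label{diag}
Let $(\xi_i)$ be a centered stationary Gaussian sequence with
$\E\xi_i\xi_j=\rho(i-j)$. Then
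\[
\sum_{i=1}^n\big(\xi_i^2-\rho(0)\big)\law\sum_{j=1}^n\lambda_j(Z_j^2-1),
\]
where the $Z_j$ are independent standard normal variables and
\[
0\le\lambda_j\le\sum_{m\in\Z}|\rho(m)|,\qquad
\sum_{j=1}^n\lambda_j^2=\sum_{|m|<n}(n-|m|)\rho(m)^2 .
\]
\end{lma}

\begin{proof}
Let $\lambda_j$ be the eigenvalues of $A=(\rho(i-j))_{i,j\le n}$, and write
$(\xi_1,\dots,\xi_n)$ in an orthonormal eigenbasis of $A$. This gives the
identity in law. No eigenvalue exceeds the largest absolute row sum of $A$, and
$\sum_j\lambda_j^2$ is the sum of the squared entries of $A$.
\end{proof}

\subsection{The fractional Ornstein--Uhlenbeck process of the second kind}
Define two even positive functions by
\begin{equation}\label{gk}
g(t)=\frac{e^{-\theta|t|}}{2\theta},\qquad
k(t)=\alpha_H\Big|2H\sinh\frac{t}{2H}\Big|^{2H-2}.
\end{equation}
Since $-1<2H-2<0$, the singularity of $k$ at zero is integrable and $k$ decays
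exponentially. Thus $k\in L^1(\R)$. As in \cite{KS}, we compare $X$ with the
stationary solution
\[
U_t=e^{-\theta t}\int_{-\infty}^te^{(\theta-1)s}\ud B_{a_s}
:=e^{-\theta t}\int_0^{a_t}(r/H)^{(\theta-1)H}\ud B_r,\qquad t\ge0 .
\]

\begin{lma}\label{cov}
The process $U$ is well defined, centered, Gaussian and stationary, with
covariance function $c=g*k$. It has a continuous version, for which
\begin{equation}\label{XU}
X_t=U_t-e^{-\theta t}U_0 .
\end{equation}
The function $c$ is positive, bounded, continuous and integrable. It vanishes at
infinity and satisfies
\begin{equation}\label{shift}
c(t+s)\le e^{\theta|s|}c(t),\qquad s,t\in\R .
\end{equation}
\end{lma}

\begin{proof}
The function $g$ has all the properties claimed for $c$, and convolution with
the positive integrable function $k$ preserves each of them. The substitution
$r=a_u$, $r'=a_v$ turns $\alpha_H|r-r'|^{2H-2}\ud r\ud r'$ into
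$e^{u+v}k(u-v)\ud u\ud v$. Hence the double integral in (F1) for $\E U_tU_s$ is
\[
\int_{-\infty}^t\int_{-\infty}^se^{-\theta(t-u)-\theta(s-v)}k(u-v)\ud v\ud u
=(g*k)(t-s).
\]
Here we used that $(x,y)\mapsto x-y$ maps the measure
$e^{-\theta(x+y)}\ud x\ud y$ on $[0,\infty)^2$ to $g(w)\ud w$. The integrand is
positive and the integral is finite, so (F1) applies. Finally, splitting the
integral for $U_t$ at $s=0$ gives $U_t=X_t+e^{-\theta t}U_0$, and the right-hand
side is continuous in $t$.
\end{proof}

In this notation the constants \eqref{Psi} and \eqref{sigma} are
\begin{equation}\label{const}
\Psi(\theta)=c(0)=\frac1\theta\int_0^\infty e^{-\theta t}k(t)\ud t,
\qquad \sigma^2=2\int_\R c(t)^2\ud t .
\end{equation}
Both identities are changes of variables, carried out in Lemma \ref{constants}.
In particular $0<\sigma^2<\infty$.

\section{Estimation of the drift when $H$ is known}\label{known}

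We first check that $\Psi^{-1}$ exists.

\begin{lma}\label{inv}
The function $\Psi$ is a smooth bijection of $(0,\infty)$ onto itself, and
$\Psi'<0$.
\end{lma}

\begin{proof}
By \eqref{const}, $\Psi$ is the product of $1/\theta$ and the Laplace transform
of $k$. Both factors are smooth and positive, with negative derivatives. As
$0<\int k<\infty$, the product tends to $\infty$ at $0$ and to $0$ at $\infty$.
\end{proof}

\begin{thm}\label{main}
Let $H\in(\frac12,1)$ and $\theta>0$, and suppose that $\Delta_N\to0$ and
$T_N\to\infty$. Then $\widehat\theta_N\to\theta$ almost surely, and
\[
\sqrt{T_N}\,(\widehat\theta_N-\theta)\tolaw\mathcal N(0,\sigma_\theta^2),
\qquad\sigma_\theta^2=\frac{\sigma^2}{\Psi'(\theta)^2},
\]
with $\Psi$ and $\sigma^2$ as in \eqref{Psi} and \eqref{sigma}.
\end{thm}

\begin{proof}
Write $\Delta=\Delta_N$ and $T=T_N$, and take $N$ so large that $\Delta\le1$. By
Lemma \ref{inv}, \eqref{const} and the delta method, it is enough to prove
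\begin{equation}\label{goal}
\widehat\mu_N\to c(0)\ \text{ a.s.},\qquad
\sqrt T\big(\widehat\mu_N-c(0)\big)\tolaw\mathcal N(0,\sigma^2).
\end{equation}
For $0<\delta\le1$ put
\[
S_N=\frac1N\sum_{i=1}^NU_{t_i}^2,\qquad
m_\delta(t)=\min_{t\le s\le t+\delta}U_s^2,\qquad
M_\delta(t)=\max_{t\le s\le t+\delta}U_s^2 .
\]
If $\Delta\le\delta$, then
\begin{equation}\label{bracket}
m_\delta(t)\le U_{t_i}^2\le M_\delta(t)\qquad\text{for }t\in[t_{i-1},t_i].
\end{equation}

\emph{Step 1: the initial value.} By \eqref{XU} we have
$|X_s^2-U_s^2|\le e^{-\theta s}(2U_0^2+U_s^2)$. Together with \eqref{bracket},
this gives
\[
T\,|\widehat\mu_N-S_N|\le\int_0^\infty e^{-\theta t}\big(2U_0^2+M_1(t)\big)\ud t .
\]
The right-hand side does not depend on $N$, and it has finite mean by
stationarity and (F3). We may therefore replace $\widehat\mu_N$ by $S_N$ in
\eqref{goal}.

\medskip
\emph{Step 2: almost sure convergence.} Fix $\delta$. Once $\Delta\le\delta$,
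integrating \eqref{bracket} and summing over $i$ yields
\[
\frac1T\int_0^Tm_\delta(t)\ud t\le S_N\le\frac1T\int_0^TM_\delta(t)\ud t .
\]
By (F2) and (F3), almost surely
\[
\E m_\delta(0)\le\liminf_{N\to\infty}S_N\le\limsup_{N\to\infty}S_N
\le\E M_\delta(0).
\]
Let $\delta\to0$ along a sequence. The variables $m_\delta(0)$ and $M_\delta(0)$
tend to $U_0^2$ by continuity and are dominated by $M_1(0)$. So both
expectations tend to $c(0)$.

\medskip
\emph{Step 3: convergence in law.} Lemma \ref{diag} with
$\xi_i=\sqrt\Delta\,U_{t_i}$ gives
\[
\sqrt T\big(S_N-c(0)\big)\law\sum_{j=1}^N\frac{\lambda_j}{\sqrt T}(Z_j^2-1).
\]
Put $[t]=\Delta\lfloor t/\Delta\rfloor$, so that $c([t])\le e^\theta c(t)$ by
\eqref{shift}. The same lemma and dominated convergence show that
\begin{gather*}
\max_j\lambda_j\le\Delta\sum_{m\in\Z}c(m\Delta)=\int_\R c([t])\ud t
\le e^\theta\int_\R c(t)\ud t,\\
\frac1T\sum_j\lambda_j^2
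=\int_\R\Big(1-\frac{|[t]|}{T}\Big)_+c([t])^2\ud t
\longrightarrow\int_\R c(t)^2\ud t .
\end{gather*}
Since $\operatorname{Var}(Z_j^2)=2$, the sum of the variances tends to
$\sigma^2$. The sum of the third absolute moments is a constant multiple of
\[
T^{-3/2}\sum_j\lambda_j^3\le\frac{\max_j\lambda_j}{\sqrt T}\cdot
\frac1T\sum_j\lambda_j^2\longrightarrow0 .
\]
Now (F4) completes the proof of \eqref{goal}.
\end{proof}

\begin{rmk}
In Step 2 the two bounds depend on $N$ only through $T_N$, and the ergodic
theorem holds as the real variable $T$ tends to infinity. This is why no rate is
required of $\Delta_N$ or $T_N$, and why the Borel--Cantelli lemma is not needed.
\end{rmk}

\section{Estimation of the Hurst parameter}\label{hurst}

A \emph{filter of order at least two} is a nonzero vector
$\mathbf b=(b_0,\dots,b_L)$ with $\sum_jb_j=\sum_jjb_j=0$. Its dilation
$\mathbf b'=(b_0,0,b_1,0,\dots,0,b_L)$ is another such filter, with $2L$ in place
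of $L$. The estimator of $H$ used in \cite{AV} comes from the work of Istas \&
Lang \cite{IL} and Brouste \& Iacus \cite{BI}. It is
\[
\widehat H_N=\frac12\log_2\frac{V_{N,\mathbf b'}}{V_{N,\mathbf b}},\qquad
V_{N,\mathbf b}=\frac1N\sum_{i=0}^{N-L}\Big(\sum_{j=0}^Lb_jX_{t_{i+j}}\Big)^2 .
\]
In \cite{AV} a central limit theorem for $\widehat H_N$ is derived from
\cite{IL}. We neither use nor reprove it, because a rough bound suffices for
estimating $\theta$. The only further tool is the Marcinkiewicz--Zygmund
inequality \cite{CT}: for $p\ge2$ and independent centered variables $\eta_j$,
\begin{equation}\label{MZ}
\Big\|\sum_j\eta_j\Big\|_p\le C_p\Big(\sum_j\|\eta_j\|_p^2\Big)^{1/2}.
\end{equation}

\begin{thm}\label{H}
Let $\mathbf b$ be a filter of order at least two. Under \eqref{mesh},
$\widehat H_N\to H$ almost surely. If also $N\Delta_N^5\to0$, then
$\sqrt{T_N}(\widehat H_N-H)\to0$ in probability.
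\end{thm}

\begin{proof}
We may assume $\Delta\le1\le T$. Constants $C$ do not depend on $N$. Put
\[
\varepsilon_N=\frac{\Delta^{1-H}}{\sqrt T}
=\frac{\Delta^{\frac12-H}}{\sqrt N}=\frac{T^{\frac12-H}}{N^{1-H}},
\qquad\text{so that}\qquad N^{-1/2}\le\varepsilon_N\le N^{H-1}.
\]
Let $\xi_i=\sum_jb_jU_{t_{i+j}}$ and
$W_N=N^{-1}\Delta^{-2H}\sum_{i=0}^{N-L}\xi_i^2$. By Lemma \ref{filter}, the
covariance $\rho$ of $(\xi_i)$ satisfies
\[
\sum_m|\rho(m)|\le C\Delta,\qquad
\rho(0)=\Delta^{2H}\big(\kappa_{\mathbf b}+O(\Delta^2)\big),
\]
where $\kappa_{\mathbf b}=\E(\sum_jb_jB_j)^2>0$. Hence
$\E W_N=\kappa_{\mathbf b}+O(\Delta^2+N^{-1})$. Moreover, the numbers
$\lambda_j$ of Lemma \ref{diag} satisfy
\[
\sum_j\lambda_j^2\le N\rho(0)\sum_m|\rho(m)|\le CN\Delta^{2H+1}.
\]
By \eqref{MZ}, $\|W_N-\E W_N\|_p=O(\varepsilon_N)$ for each $p\ge2$. If
$p(1-H)>1$, then $\sum_N\varepsilon_N^p<\infty$, so $W_N\to\kappa_{\mathbf b}$
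almost surely.

By \eqref{XU} and $\sum_jb_j=0$, the variable $\sum_jb_jX_{t_{i+j}}$ differs from
$\xi_i$ by at most $C|U_0|\Delta e^{-\theta i\Delta}$. Since
$\sum_{i\ge0}e^{-2\theta i\Delta}\le C/\Delta$, the Euclidean triangle
inequality gives
\[
\Big|\sqrt{\Delta^{-2H}V_{N,\mathbf b}}-\sqrt{W_N}\Big|\le C|U_0|\,\varepsilon_N .
\]
Thus $\Delta^{-2H}V_{N,\mathbf b}-\kappa_{\mathbf b}$ tends to zero almost
surely and is $O_P(\varepsilon_N+\Delta^2)$. The same holds for $\mathbf b'$,
and $\kappa_{\mathbf b'}=2^{2H}\kappa_{\mathbf b}$ by the self-similarity of
$B$. Taking logarithms, we find that $\widehat H_N\to H$ almost surely and
\[
\sqrt T\,(\widehat H_N-H)=O_P\big(\Delta^{1-H}+\sqrt{N\Delta^5}\big).\qedhere
\]
\end{proof}

\section{Estimation of the drift when $H$ is unknown}\label{unknown}

Regard \eqref{Psi} as a smooth function $\Psi(\theta,H)$ on
$(0,\infty)\times(\frac12,1)$. By Lemma \ref{inv}, the equation
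$\Psi(\theta,H)=\mu$ has a unique solution $\theta=G(\mu,H)$ for each $\mu>0$,
and $G$ is smooth by the implicit function theorem. The plug-in estimator of
\cite{AV} is
\[
\widetilde\theta_N=G(\widehat\mu_N,\widehat H_N).
\]
Give it an arbitrary value when the right-hand side is undefined. By
\eqref{goal} and Theorem \ref{H}, almost surely this happens for only finitely
many $N$.

\begin{thm}\label{main2}
Under \eqref{mesh}, $\widetilde\theta_N\to\theta$ almost surely. If also
$N\Delta_N^5\to0$, then
\[
\sqrt{T_N}\,(\widetilde\theta_N-\theta)\tolaw\mathcal N(0,\sigma_\theta^2).
\]
In particular, both conclusions hold for $\Delta_N=N^{-\alpha}$ with
$\frac15<\alpha<1$.
\end{thm}

\begin{proof}
Almost surely $(\widehat\mu_N,\widehat H_N)\to(\Psi(\theta,H),H)$, and $G$ is
Lipschitz near this point. As $\widehat\theta_N=G(\widehat\mu_N,H)$, almost
surely
\[
|\widetilde\theta_N-\widehat\theta_N|\le C|\widehat H_N-H|
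\qquad\text{for all large }N.
\]
Both claims now follow from Theorems \ref{main} and \ref{H} and Slutsky's lemma.
\end{proof}

\appendix
\section{Computations used in the proofs}\label{app}

\begin{lma}\label{constants}
The constants \eqref{Psi} and \eqref{sigma} satisfy \eqref{const}.
\end{lma}

\begin{proof}
Writing the hyperbolic sine in \eqref{gk} in terms of exponentials gives
\begin{equation}\label{kexp}
k(x-z)=\alpha_HH^{2H-2}e^{(1-\frac1H)(x+z)}
\big|e^{-\frac xH}-e^{-\frac zH}\big|^{2H-2}.
\end{equation}
Take $x=t$, $z=0$ and substitute $u=e^{-t/H}$. Then
\begin{align*}
c(0)&=\frac1\theta\int_0^\infty e^{-\theta t}k(t)\ud t\\
&=\frac{\alpha_HH^{2H-1}}{\theta}\int_0^1u^{(\theta-1)H}(1-u)^{2H-2}\ud u
=\Psi(\theta).
\end{align*}
For the variance, let
\[
P(s_0,s_1,s_2,s_3)=g(s_0-s_1)\,k(s_1-s_2)\,g(s_2-s_3)\,k(s_3-s_0).
\]
Integrating $P(0,s_1,s_2,s_3)$ in $s_1$ and $s_3$ gives $c(s_2)^2$, so its
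integral over $\R^3$ is $\int_\R c^2$. Split $\R^3$ into four parts according to
which of $s_0=0,s_1,s_2,s_3$ is the smallest. On the part where it is $s_i$,
subtract $s_i$ from all four arguments. This substitution preserves $P$ and has
Jacobian $\pm1$. The part therefore contributes the integral $J_i$ of $P$ with
$s_i=0$ and the other three arguments in $[0,\infty)$.

The function $P$ is unchanged when its arguments are reordered as
$(s_1,s_0,s_3,s_2)$, $(s_2,s_3,s_0,s_1)$ or $(s_3,s_2,s_1,s_0)$. Hence
$J_0=J_1=J_2=J_3$, and
\[
2\int_\R c(t)^2\ud t
=8\int_{[0,\infty)^3}g(x)\,k(x-z)\,g(z-y)\,k(y)\ud x\ud y\ud z .
\]
By \eqref{gk} and \eqref{kexp}, this is \eqref{sigma}.
\end{proof}

The last lemma is needed only when $H$ is unknown.

\begin{lma}\label{filter}
Let $\mathbf b$ be a filter of order at least two, and put
\[
\rho(m)=\sum_{j,l}b_jb_l\,c\big((m+j-l)\Delta\big),\qquad
\kappa_{\mathbf b}=\E\Big(\sum_jb_jB_j\Big)^2 .
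\]
Then $\kappa_{\mathbf b}>0$, and there is a constant $C$ such that for
$0<\Delta\le1$,
\[
\sum_{m\in\Z}|\rho(m)|\le C\Delta,\qquad
|\rho(0)-\kappa_{\mathbf b}\Delta^{2H}|\le C\Delta^{2H+2}.
\]
\end{lma}

\begin{proof}
The step function $\phi=\sum_jb_j\mathbf 1_{[0,j)}$ is nonzero and supported in
$[0,L]$, and $\int\phi=\sum_jjb_j=0$. By (F1),
\[
\kappa_{\mathbf b}=\alpha_H\iint\phi(s)\phi(t)|s-t|^{2H-2}\ud s\ud t .
\]
This is a positive multiple of $\int|\widehat\phi(x)|^2|x|^{1-2H}\ud x$, by the
Fourier transform of $|t|^{2H-2}$ (see \cite{PT}). So $\kappa_{\mathbf b}>0$.

In the sense of distributions $g''=\theta^2g-\delta_0$. Hence $c$ is $C^1$, its
derivative is absolutely continuous, and
\[
-c''=q:=k-\theta^2c\in L^1(\R).
\]
Since $\sum_jb_j=0$, we have $\sum_jb_jf(j)=\int\phi f'$ for every absolutely
continuous $f$. Applying this in $j$ and then in $l$ gives
\begin{equation}\label{rho}
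\rho(m)=\Delta^2\int_0^L\!\!\int_0^L\phi(s)\phi(t)\,
q\big((m+s-t)\Delta\big)\ud s\ud t .
\end{equation}
For every $t$ we have $\sum_m\int_0^L|q((m+s-t)\Delta)|\ud s=L\|q\|_1/\Delta$,
and the first bound follows.

On $[-L,L]$ we have $k(t)=\alpha_H|t|^{2H-2}+O(|t|^{2H})$, and so
$c''(t)=O(|t|^{2H-2})$. As $c$ is even, $c'(0)=0$, whence
$c(t)=c(0)+O(|t|^{2H})$. Therefore
\[
q(t)=\alpha_H|t|^{2H-2}-\theta^2c(0)+O(|t|^{2H}).
\]
Insert this in \eqref{rho} with $m=0$. The first term contributes
$\kappa_{\mathbf b}\Delta^{2H}$. The constant contributes nothing, because
$\int\phi=0$. The remainder contributes $O(\Delta^{2H+2})$.
\end{proof}

\end{document}
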